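# THE UNIFORM CENTRAL LIMIT THEOREM AND ITS LINEAR TERM UNDER MULTIVARIATE RANDOM CENSORSHIP

Claude

*Autonomous unpublished manuscript*

Consider the $d$-variate random censorship model on a rectangle whose upper corner is reached with positive probability, the distributions being otherwise arbitrary. Let $\xi(f)$ be the efficient influence function of $\int f\,dF$, which for $d=1$ is the linear term of the Kaplan–Meier integral. We prove that $\xi$ maps countable Donsker classes to Donsker classes, for all such distributions, if and only if $d\leqslant 2$. For $d\geqslant 3$ it can map a bounded class with polynomial bracketing numbers to a class that violates the uniform law of large numbers. When each coordinate is either seen or lost entirely, Donsker classes are preserved for all $F$ exactly when an explicit matrix has spectral radius less than one. In every dimension we also construct an efficient estimator of $F$ that obeys the uniform central limit theorem over every countable Donsker class.

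## 1. INTRODUCTION

This paper concerns function indexed integral processes when the lifetime is a vector whose coordinates may be censored at different times. Our starting point is the univariate work of Bae and Kim [2]. They split the Kaplan–Meier integral process into a sum of independent terms $\xi(f)$ and a remainder. Their Lemma 2 transfers the bracketing condition from the functions $f$ to the functions $\xi(f)$, and their Lemma 3 treats the remainder uniformly in $f$.

The function $\xi(f)$ is the efficient influence function of $\int f\,dF$, so it has a meaning in every dimension. We show that both steps can be carried out in dimension two, for arbitrary distributions and every Donsker class. In dimension three they can fail, whatever the estimator. The uniform central limit theorem itself, with the efficient covariance, survives in all dimensions. We work throughout on a rectangle on which the probability of being at risk stays positive, and do not address the tail questions considered in [2].

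We first recall the setting of complete data. Write $Pf=\int f\,dP$, and let $\|\cdot\|_p$ denote $\mathcal L^p$ norms. If $P_n$ is the empirical measure of independent variables $\zeta_1,\dots,\zeta_n$ with law $P$, put

$$(1.1)\qquad S_n(f)=n^{1/2}(P_n-P)f\quad\text{for } f\in\mathcal F\subset\mathcal L^2(P).$$

All index classes are countable, which removes questions of measurability and null sets. The space of bounded functions on $\mathcal F$ with the sup norm $\|\cdot\|_{\mathcal F}$ is $B(\mathcal F)$, and $\Rightarrow$ denotes weak convergence in it, as in [21].

DEFINITION 1: The bracketing number $N_{[\,]}(\eta,\mathcal F,P)$ is the least number of sets $\{f:l\leqslant f\leqslant u\text{ a.e.}\}$ with $\|u-l\|_2<\eta$ that cover $\mathcal F$.

DEFINITION 2: The class $\mathcal F$ is $P$-Donsker if $\sup_{\mathcal F}|Pf|<\infty$ and $S_n$ converges weakly in $B(\mathcal F)$ to a tight Gaussian limit.

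In 1987 Ossiander [14] proved that $\mathcal F$ is Donsker when $\int_0^1[\ln N_{[\,]}(\eta,\mathcal F,P)]^{1/2}d\eta<\infty$. In 1995 Stute [17] obtained the central limit theorem for a single Kaplan–Meier integral, under conditions later weakened by Akritas [1]. The results of Ossiander and Stute are the two that are combined in [2].

For bivariate data, the estimators of Campbell and Földes [7] and Dabrowska [9] converge at the rate $n^{-1/2}$ but are in general inefficient; see [12], and [23] for a more recent proposal. In 1996 van der Laan [18] obtained an efficient estimator of the bivariate distribution function under smoothness conditions, provided that the censoring times are observed or discrete; see also [19]. Quale, van der Laan and Robins [15] gave estimators that are efficient at a working model.

Van der Laan's approach requires the information operator to be invertible in the sup norm. A Neumann series gives this when complete observation has conditional probability at least $c>1/2$. For missing coordinates, Robins, Rotnitzky and Zhao [16] invert the operator explicitly when the patterns are nested, and by iteration in $\mathcal L^2$ otherwise. See Berrett [4] for recent work on single functionals.

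Our aim is to decide, without regularity conditions, when this inverse is bounded in the sup norm, and to draw the consequences for uniform limit theorems. Several ingredients are borrowed. The positivity statement in the proof of Lemma 1 belongs to the potential theory of filtered and ultrametric operators [10]. Mutually singular powers are the usual explanation of the Wiener–Pitt phenomenon [22], and we use them in Lemma 5. The coding in the proof of Theorem 2.3 is additive secret sharing [3]. Slowly refined partitions were used to reach efficiency in other models in [5] and [6].

Section 2 describes the model and states the results. Section 3 contains the proofs. Section 4 applies the results to the distribution function and to designs with missing coordinates.

## 2. THE MAIN RESULTS

Let $X$ and $Y$ be independent random vectors in $[0,1]^d$ with unknown laws $F$ and $G$. One observes independent copies $O^1,\dots,O^n$ of
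$$O=\phi(X,Y)=(Z,\delta),\qquad Z_j=\min(X_j,Y_j),\quad \delta_j=1\{X_j\leqslant Y_j\}.$$
Let $H$ be the law of $O$ and $H_n$ the empirical measure. With $\tau=(1,\dots,1)$, our standing assumption is

$$(2.2)\qquad \varepsilon:=P(Z=\tau)=F\{\tau\}\,G\{\tau\}>0.$$

General data with $P(Z\geqslant t)>0$ take this form when $X,Y$ are replaced by $X\wedge t,Y\wedge t$ and rescaled. Efficiency then refers to the data so curtailed.

Define $L:\mathcal L^2(F)\to\mathcal L^2(H)$ by $La=E[a(X)\mid O]$. Its adjoint is $L^*h=E[h(O)\mid X]$, and $\mathcal I=L^*L$ is the information operator. At $(z,\delta)$, the value of $La$ is the mean of $a(X)$ given that $X_j=z_j$ when $\delta_j=1$ and $X_j>z_j$ when $\delta_j=0$. So if $E_y$ denotes conditional expectation given $\phi(X,y)$, then $La(\phi(X,y))=E_ya$. Consequently

$$(2.3)\qquad \mathcal I=\int E_y\,G(dy),\qquad E[La(O)\mid Y]=Fa.$$

Put $\pi(x)=P(Y\geqslant x)\geqslant\varepsilon$. Since $\|La\|_2^2\geqslant F(\pi a^2)$, the operator $\mathcal I$ has an inverse of norm at most $1/\varepsilon$ on $\mathcal L^2(F)$. Write

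$$(2.4)\qquad T=L\mathcal I^{-1},\qquad \xi(f)=Tf-Ff,\qquad V_n(f)=n^{-1/2}\sum_{i=1}^n\xi(f)(O^i).$$

Then $\xi(f)$ is the efficient influence function of $Ff$; see [20, Section 25.5]. For an estimator $\widehat F_n$, define $U_n$ and the remainder $R_n$ by

$$(2.5)\qquad U_n(f)=n^{1/2}\int f\,d(\widehat F_n-F)=V_n(f)+n^{1/2}R_n(f).$$

Let $W$ be the centred Gaussian process with covariance $H(\xi(f)\xi(g))$.

We call $(F,G)$ *stable*, with constant $K$, if $\|\mathcal I^{-1}f\|_\infty\leqslant K\|f\|_\infty$ for all bounded $f$. Proposition 2 below shows that $\xi$ then preserves both the Donsker property and Ossiander's condition.

An important special case is that in which $G$ is concentrated on $\{0,1\}^d$. When all $X_j>0$, the coordinates in the pattern $\{j:Y_j=1\}$ are seen and the others are lost. Let $p_A$ be the probability of the pattern $A$, let $p_*>0$ be that of the full pattern, and let $\mathcal P$ be the family of the other patterns with $p_A>0$. Put
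$$u_A=P(Y_j=1\text{ for all }j\in A),$$
and, for $A\in\mathcal P$, put $u_A^+=u_A-p_A$ and $\gamma_A=p_A/(u_Au_A^+)$. Two sets are incomparable if neither contains the other. Define a matrix indexed by $\mathcal P$ by

$$(2.6)\qquad M(A,B)=\gamma_A\,u_{A\cup B}\,1\{A\text{ and }B\text{ are incomparable}\},$$

and let $\varrho(M)$ be its spectral radius. We write $E_A$ for $E_y$ when $y$ is the indicator vector of $A$.

It remains to describe the estimator, for general $G$. Put $m=\lfloor n/3\rfloor$. An upper box is a product $U=U_1\times\dots\times U_d$ of subintervals of $[0,1]$ containing $1$. By independence,

$$(2.7)\qquad F(U)=\prod_{j=1}^dP(X_j\in U_j\mid Z_l\in U_l\text{ for all }l<j),\qquad G(U)=\frac{P(Z\in U)}{F(U)}.$$

Using the first $m$ observations, estimate each factor by the univariate Kaplan–Meier estimator of the subsample that meets the condition, as in [7]. Estimate $P(Z\in U)$ by its relative frequency. The estimate of $F(U)$, and then that of $G(U)$, is raised if necessary to the level $\widehat\varepsilon=(1+\#\{i\leqslant m:Z^i=\tau\})/(2m+2)$.

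Let $\Delta$ indicate that all $\delta_j=1$; then $X=Z$. Let $\Delta'$ indicate that for each $j$ either $\delta_j=0$ or $Z_j=1$; then $Y=Z$. The probabilities $\pi(x)=E[\Delta\mid X=x]$ and $\pi'(y)=E[\Delta'\mid Y=y]$ are the $G$-measure and the $F$-measure of upper boxes. We therefore have estimates $\widehat\pi$ and $\widehat\pi'$ of them, and we define two measures by
$$\widetilde F_nf=\frac1m\sum_{m<i\leqslant2m}\frac{\Delta^if(Z^i)}{\widehat\pi(Z^i)},\qquad \widetilde G_nf=\frac1m\sum_{2m<i\leqslant3m}\frac{\Delta'^{\,i}f(Z^i)}{\widehat\pi'(Z^i)}.$$

Choose integers $k_n\to\infty$ with $k_n=o(\ln n)$. Partition $[0,1]^d$ into dyadic cubes $b$ of side $2^{-k_n}$, and the range of $O$ into the cells $c=b\times\{\delta\}$. The number of cells is $N=n^{o(1)}$; put $\lambda=N^{-2}$. We identify vectors indexed by cubes or cells with step functions. To a finite measure $\nu$ on $[0,1]^{2d}$ attach the matrices

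$$(2.8)\qquad\begin{aligned}&\Theta(c,b)=\nu\{(x,y):\phi(x,y)\in c,\ x\in b\},&&D=\operatorname{diag}\Big(\lambda+\sum_b\Theta(c,b)\Big),\\&J=\Theta^{\top}D^{-1}\Theta+\lambda I,&&\Gamma[\nu]=D^{-1}\Theta J^{-1}.\end{aligned}$$

Let
$$\Lambda h=(\widetilde G_n1)\,H_nh-(\widetilde F_n\otimes\widetilde G_n)(h\circ\phi),\qquad v=\Gamma[\widetilde F_n\otimes\widetilde G_n]^{\top}(\Lambda1_c)_c.$$
Our estimator is

$$(2.9)\qquad \widehat F_n=\text{the probability measure proportional to }(1+v)^+\,d\widetilde F_n.$$

If that measure vanishes, we take the point mass at $\tau$. The estimator does not depend on $\mathcal F$.

We can now state the main theorem and the three results on which it rests. Assumption (2.2) is in force in all of them.

THEOREM 2.1. (a) *Let $d\leqslant2$. For all $F$ and $G$ and every $F$-Donsker class $\mathcal F$, the class $\xi(\mathcal F)$ is $H$-Donsker, and the estimator (2.9) satisfies $n^{1/2}\|R_n\|_{\mathcal F}\to0$ in probability.*

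(b) *Let $d\geqslant3$. There exist $F$, $G$ and a class $\mathcal F$, bounded by $1$ and with $N_{[\,]}(\eta,\mathcal F,F)=O(\eta^{-4})$, such that $\xi(\mathcal F)$ is not Donsker and $\|R_n\|_{\mathcal F}\to\infty$ in probability for every estimator whose values are probability measures.*

THEOREM 2.2. *If $d\leqslant2$, every pair $(F,G)$ is stable with constant $4\varepsilon^{-3}e^{1/\varepsilon}$.*

THEOREM 2.3. *Let $G$ be concentrated on $\{0,1\}^d$.*

(a) *If $\varrho(M)<1$, then $(F,G)$ is stable for every $F$, so that $\xi$ preserves Donsker classes. Moreover*

$$(2.10)\qquad \mathcal I^{-1}=\frac1{p_*}+\sum_{l\geqslant1}(-1)^l\sum_{A_1,\dots,A_l\in\mathcal P}M(A_1,A_2)\cdots M(A_{l-1},A_l)\,\gamma_{A_l}\,E_{A_1}\cdots E_{A_l},$$

*and the coefficients are absolutely summable.*

(b) *If $\varrho(M)\geqslant1$, there exist $F$ and a class $\mathcal F$, bounded by $1$ and with $N_{[\,]}(\eta,\mathcal F,F)=O(\eta^{-4})$, such that*
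$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi(f)(O^i)\Big|\to\infty\quad\textit{in probability.}$$

THEOREM 2.4. *For all $d$, $F$ and $G$, the estimator (2.9) is efficient: $U_n(f)-V_n(f)\to0$ in probability for each $f\in\mathcal L^2(F)$. For every $F$-Donsker class $\mathcal F$ we have $U_n\Rightarrow W$ in $B(\mathcal F)$, and $W$ has uniformly continuous paths for the $\mathcal L^2(F)$ metric.*

## 3. PROOF OF THE RESULTS

We start from a standard criterion. With independent random signs $\sigma_i$, put
$$r_n(\mathcal C;P)=n^{-1/2}E\sup_{f\in\mathcal C}\Big|\sum_{i=1}^n\sigma_if(\zeta_i)\Big|,\qquad \mathcal F_\eta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2<\eta\}.$$
For Proposition 1 see [13, Theorem 14.6] and [21, Lemma 2.3.11 and Corollary 2.3.12]. We also use symmetrisation, the contraction principle and the Sudakov–Fernique inequality, all from [13].

PROPOSITION 1. *A class with $\sup_{\mathcal F}|Pf|<\infty$ is $P$-Donsker if and only if it is totally bounded in $\mathcal L^2(P)$ and $\lim_{\eta\to0}\limsup_nr_n(\mathcal F_\eta;P)=0$. In that case $\limsup_nr_n(\mathcal F;P)<\infty$, and the centred Gaussian process $\mathbb B$ with covariance $P(fg)$ satisfies $E\|\mathbb B\|_{\mathcal F_\eta}\to0$ as $\eta\to0$.*

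PROPOSITION 2. *Let $(F,G)$ be stable with constant $K$, and let $\mathcal F\subset\mathcal L^2(F)$ satisfy $\sup_{\mathcal F}|Ff|<\infty$. Then $\xi(\mathcal F)$ is $H$-Donsker if and only if $\mathcal F$ is $F$-Donsker, and*
$$N_{[\,]}((K+1)\eta,\xi(\mathcal F),H)\leqslant N_{[\,]}(\eta,\mathcal F,F).$$

PROOF OF PROPOSITION 2: Since $\mathcal I^{-1}$ is self-adjoint, its norm on $\mathcal L^1$ is also at most $K$. So $T$ has norm at most $K$ on both $\mathcal L^1$ and $\mathcal L^\infty$. Its left inverse $L^*$ has norm at most $1$ on both.

CLAIM 1. *If a linear map $S:\mathcal L^2(P)\to\mathcal L^2(Q)$ has norm at most $1$ on $\mathcal L^1$ and on $\mathcal L^\infty$, then $r_n(S\mathcal C;Q)\leqslant r_n(\mathcal C;P)$.*

We may take $\mathcal C$ finite, and then $r_n$ is continuous under $\mathcal L^1$ perturbations of its members. Composing $S$ on both sides with conditional expectations for fine finite partitions, we may assume that both spaces are finite. Then $Sf(i)=\sum_js_{ij}f(j)$, with $\sum_j|s_{ij}|\leqslant1$ and $\sum_iQ\{i\}|s_{ij}|\leqslant P\{j\}$.

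The measure $Q\{i\}|s_{ij}|$ can therefore be completed to the law of a pair $(\zeta',\zeta)$ with marginals $Q$ and $P$. Let $\omega$ be the sign of $s_{ij}$ on the original part and $0$ on the added part. Then $Sf(\zeta')=E[\omega f(\zeta)\mid\zeta']$. Jensen's inequality and the contraction principle give the claim.

Hence $r_n(\mathcal C;F)\leqslant r_n(T\mathcal C;H)\leqslant Kr_n(\mathcal C;F)$. Also $\|f\|_2\leqslant\|Tf\|_2\leqslant\varepsilon^{-1/2}\|f\|_2$ and $H(Tf)=Ff$. The first assertion follows from Proposition 1.

The operator $\xi$ has norm at most $K+1$ on $\mathcal L^1$ and $\mathcal L^\infty$. By [8], its modulus $|\xi|g=\sup\{|\xi(f)|:|f|\leqslant g\}$ extends to a positive linear operator with the same two bounds, and hence with the same bound on $\mathcal L^2$. If $l\leqslant f\leqslant u$, then $\xi(f)$ lies between the functions $\frac12\xi(l+u)\pm\frac12|\xi|(u-l)$. This proves the second assertion. □

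PROOF OF THEOREM 2.1: (a) The class $\xi(\mathcal F)$ is Donsker by Theorem 2.2 and Proposition 2. So $V_n$ is asymptotically equicontinuous for the $\mathcal L^2(F)$ metric. By Theorem 2.4 so is $U_n$, and $U_n(f)-V_n(f)\to0$ in probability for each $f$. Since $\mathcal F$ is totally bounded, the convergence is uniform.

(b) Give probability $1/4$ to each of $\{1\},\{2\},\{3\}$ and the full pattern. The off-diagonal entries of $M$ are $1/2$, so $\varrho(M)=1$. Apply Theorem 2.3(b), and note that $|\int f\,d(\widehat F_n-F)|\leqslant2$. □

The proof of Theorem 2.2 rests on a maximum principle. Call an operator on $\mathcal L^2(F)$ *nested* if it is the strong limit of a sequence of operators of the form

$$(3.11)\qquad a\mapsto\sum_{k=1}^lq_kE[a\mid\mathcal H_k],$$

where $\mathcal H_1\subset\dots\subset\mathcal H_l$ are $\sigma$-fields, $q_k\geqslant0$ is $\mathcal H_k$-measurable, and $\sum q_k\leqslant1$. Nested operators are self-adjoint and positive semidefinite. In the next two lemmas $\pi$ is any measurable function with $\varepsilon\leqslant\pi\leqslant1$, and $\theta=1-e^{-1/\varepsilon}$.

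LEMMA 1. *If $K$ is nested, then $Q=K(\pi+K)^{-1}$ satisfies $\|Qg\|_\infty\leqslant\theta\|g\|_\infty$.*

PROOF OF LEMMA 1: We have $Q=I-\pi(\pi+K)^{-1}$, and the inverse has norm at most $1/\varepsilon$ on $\mathcal L^2$. So strong convergence of the operators $K$ implies that of the operators $Q$, and it suffices to treat (3.11).

Put $a=(\pi+K)^{-1}g$, $a_k=E[a\mid\mathcal H_k]$ and $w_k=\sum_{j\leqslant k}q_ja_j$, with $w_0=0$. Then $w:=w_l=Qg$ and $\pi a=g-w$. For $c\geqslant0$ let $\psi(t)=(t-c)^+$. Since $w_k$ and $w_{k-1}$ are $\mathcal H_k$-measurable,
$$E[a\psi(w)]=\sum_kE\big[a_k\big(\psi(w_k)-\psi(w_{k-1})\big)\big]\geqslant0.$$
Indeed $\psi$ is nondecreasing and $w_k-w_{k-1}=q_ka_k$, so every integrand is nonnegative.

If $g\leqslant c$, then $a<0$ on $\{w>c\}$, and the inequality forces $w\leqslant c$ almost everywhere. Taking $c=0$ shows that $Q$ preserves positivity. It remains to prove that $Q1\leqslant\theta$.

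Take $g=c=1$. Then $w\leqslant1$, so $a\geqslant0$ and $w_k$ increases with $k$. Thus $a\leqslant(1-w_k)/\varepsilon$, and conditioning gives $a_k\leqslant(1-w_k)/\varepsilon$. Therefore
$$1-w_{k-1}=1-w_k+q_ka_k\leqslant(1-w_k)e^{q_k/\varepsilon}.$$
Iterating gives $1\leqslant(1-w)e^{1/\varepsilon}$. □

LEMMA 2. *If $K_1$ and $K_2$ are nested, then $\|(\pi+K_1+K_2)^{-1}g\|_\infty\leqslant2\varepsilon^{-1}e^{1/\varepsilon}\|g\|_\infty$.*

PROOF OF LEMMA 2: Let $Q_i=K_i(\pi+K_i)^{-1}$. By Lemma 1 and the contraction mapping theorem, the equations
$$w_1=Q_1(g-w_2),\qquad w_2=Q_2(g-w_1)$$
have a solution with $\|w_i\|_\infty\leqslant\theta(1-\theta)^{-1}\|g\|_\infty$. Put $a=(g-w_1-w_2)/\pi$. The first equation says that $a=(\pi+K_1)^{-1}(g-w_2)$, and so $K_1a=w_1$. Likewise $K_2a=w_2$. Hence $(\pi+K_1+K_2)a=g$, and $\|a\|_\infty\leqslant\varepsilon^{-1}(1+\theta)(1-\theta)^{-1}\|g\|_\infty$. □

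PROOF OF THEOREM 2.2: Let $d=2$. Splitting $E_y$ in (2.3) according to the four values of $\delta$ gives $\mathcal I=\pi+K_1+K_2+K_3$. Here
$$K_1a=\int1\{X_1\leqslant y_1,X_2>y_2\}\,E[a\mid\mathcal H_{y_2}]\,G(dy),$$
where $\mathcal H_t$ is generated by $X_1$, $X_2\wedge t$ and $1\{X_2\leqslant t\}$. The operator $K_2$ is obtained by exchanging the coordinates, and
$$K_3a=\int1\{X_1>y_1,X_2>y_2\}\,E[a\mid X_1>y_1,X_2>y_2]\,G(dy).$$

The fields $\mathcal H_t$ increase with $t$, and the indicator in $K_1$ is $\mathcal H_{y_2}$-measurable. So $K_1$ has the form (3.11) when $G$ has finite support. In general, replace $G$ by the empirical measures of a sample from $G$. By the strong law in the separable space $\mathcal L^2(F)$, applied on a countable dense set, the resulting contractions converge strongly to $K_1$ almost surely. Thus $K_1$ is nested, and so is $K_2$.

A nonempty set $\{x_1>y_1,x_2>y_2\}$ contains $\tau$, so $\|K_3a\|_\infty\leqslant\|a\|_2/\varepsilon$. For bounded $f$ and $a=\mathcal I^{-1}f$ this gives $\|K_3a\|_\infty\leqslant\varepsilon^{-2}\|f\|_\infty$. Now apply Lemma 2 to $g=f-K_3a$. For $d=1$ the same argument applies with $K_1=K_2=0$. □

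We turn to Theorem 2.3. A *system* is a probability space with $\sigma$-fields $\mathcal G_A$, $A\in\mathcal P$, that increase with $A$. In a system, $E_A$ is conditional expectation given $\mathcal G_A$, and $\mathcal I=p_*+\sum_Ap_AE_A$. Our model is a system, and so is any finite product of systems. Sums over patterns run over $\mathcal P$, and $\subset$ allows equality.

LEMMA 3. *In any system, let $f$ and $h_A$, $A\in\mathcal P$, be square integrable, with $h_A$ measurable for $\mathcal G_A$. Put*
$$a=\frac f{p_*}-\sum_Bh_B,\qquad e_A=u_Ah_A+p_AE_A\Big[\sum_{B\not\subset A}h_B-\frac f{p_*}\Big].$$
*Then*

$$(3.12)\qquad \sum_Ae_A=f-\mathcal Ia,$$

$$(3.13)\qquad \frac{u_A^+}{p_A}e_A-\sum_{A'\supsetneq A}E_Ae_{A'}=\frac1{\gamma_A}\Big[h_A+\sum_BM(A,B)E_Ah_B\Big]-E_Af,$$

$$(3.14)\qquad u_A^+h_A=e_A+p_AE_Aa+p_A\sum_{B\subsetneq A}h_B.$$

PROOF OF LEMMA 3: Identity (3.12) follows from $\mathcal Ih_B=u_Bh_B+\sum_{A\not\supset B}p_AE_Ah_B$. Identity (3.14) is a rearrangement of the definitions.

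For (3.13) we collect coefficients on the left. The coefficient of $E_Af$ is $-(u_A^+-\sum_{A'\supsetneq A}p_{A'})/p_*=-1$. That of $h_A$ is $u_A^+u_A/p_A=1/\gamma_A$, and $h_B$ does not occur when $B\subsetneq A$. When $B\not\subset A$, the coefficient of $E_Ah_B$ is
$$u_A^+-\sum_{A'\supsetneq A,\ A'\not\supset B}p_{A'}-u_B1\{B\supsetneq A\}=u_{A\cup B}-u_B1\{B\supsetneq A\}.$$
This is $0$ if $B\supsetneq A$, and $u_{A\cup B}$ if the two sets are incomparable. □

A *word* is a sequence $w=(A_1,\dots,A_l)$ in $\mathcal P$, of length $|w|=l\geqslant1$, whose neighbouring letters are incomparable. Put $E_w=E_{A_1}\cdots E_{A_l}$. In a finite system this is a Markov matrix.

LEMMA 4. *For any finite set of words there is a finite system in which their operators $E_w$ are distinct.*

PROOF OF LEMMA 4: For $w=(A_1,\dots,A_l)$ let $\Omega_w=\{0,\dots,l\}$, with the uniform law. The atoms of $\mathcal G_A$ are the intervals formed by joining $i-1$ to $i$ whenever $A\subset A_i$. This is a system, and in it $E_w(0,l)>0$.

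Let $w'=(B_1,\dots,B_{l'})$, and suppose that $E_{w'}=E_w$ on $\Omega_w$. Then there is a path $0=x_0,\dots,x_{l'}=l$ with $x_{j-1}$ and $x_j$ in the same atom of $\mathcal G_{B_j}$. Let $\alpha(i)$ be the first $j$ with $x_j\geqslant i$. Then $\alpha$ is nondecreasing and $B_{\alpha(i)}\subset A_i$ for $1\leqslant i\leqslant l$. If the operators also agree on $\Omega_{w'}$, there is likewise a nondecreasing $\beta$ with $A_{\beta(j)}\subset B_j$.

The map $\kappa=\beta\circ\alpha$ is nondecreasing, and $A_{\kappa(i)}\subset A_i$. If $\kappa(i)>i$ for some $i$, then the largest such $i$ has $\kappa(i)=i+1$. This is impossible because $A_i$ and $A_{i+1}$ are incomparable. Similarly $\kappa(i)<i$ is impossible. So $\beta\circ\alpha$ is the identity, and by symmetry so is $\alpha\circ\beta$. It follows that $l=l'$, that $\alpha$ and $\beta$ are the identity, and that $w=w'$.

The product of the systems $\Omega_w$ therefore separates the given words. □

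LEMMA 5. *Suppose $\varrho(M)\geqslant1$, and let $K>0$. There are a finite system $\Omega$, a subset $\Omega'$ of probability at least $1/2$, and functions $a_x$, $x\in\Omega'$, such that*
$$\|\mathcal Ia_x\|_\infty\leqslant1,\qquad\max_{A\in\mathcal P}|E_Aa_x(x)|\geqslant K.$$
*Each $a_x$ has mean zero, and $E_\emptyset a_x=0$ if $\emptyset\in\mathcal P$.*

PROOF OF LEMMA 5: We first damp $M$ until it is barely subcritical. List $\mathcal P$ as $B_1,\dots,B_r$ in order of nondecreasing cardinality. For $1\leqslant k\leqslant r$ and $0\leqslant t\leqslant1$, let $M'$ be the restriction of $M$ to $\mathcal U=\{B_k,\dots,B_r\}$, with the row and the column of $B_k$ multiplied by $t$.

The spectral radius of $M'$ is continuous in $t$ and takes the same value at $(k,0)$ as at $(k+1,1)$. It runs from $\varrho(M)\geqslant1$ to $0$. Given a large number $K'$, we can therefore fix $(k,t)$ with $\varrho(M')=1-1/K'$. Then $\emptyset\notin\mathcal U$, because the empty pattern comes first and its row and column vanish.

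Give a word in $\mathcal U$ the weight $\mu(w)=\prod_{i<|w|}M'(A_i,A_{i+1})$. The total weight is the sum of all entries of $\sum_{l\geqslant0}M'^{\,l}$, so it is finite and at least $K'$. Choose a finite set $\mathcal W$ of words in $\mathcal U$ whose complement has total weight at most $1$.

Next we make the operators $E_w$, $w\in\mathcal W$, nearly mutually singular. Take the system $\Omega_0$ of Lemma 4. The laws $\nu_w\{(i,j)\}=P\{i\}E_w(i,j)$ on $\Omega_0^2$ are distinct, so they have disjoint neighbourhoods. For $x,x'$ in the product system $\Omega_0^q$, put $g_x(x')=(-1)^{|w|-1}$ if the empirical law of the $q$ pairs $(x_i,x_i')$ lies in the neighbourhood of $\nu_w$. Put $g_x(x')=0$ if it lies in none of them.

By the law of large numbers, the mean over $x$ of $(-1)^{|w|-1}E_wg_x(x)$ tends to $1$ as $q\to\infty$, and this quantity never exceeds $1$. For large $q$ it is therefore at least $1/2$, for all $w\in\mathcal W$, on a set of $x$ of probability at least $1/2$. Fix such an $x$, and for $A\in\mathcal U$ put
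$$h_A'=\sum_{w\text{ beginning with }A}(-1)^{|w|-1}\mu(w)E_wg_x,$$
where the sum runs over words in $\mathcal U$. Then

$$(3.15)\qquad h_A'+\sum_{B\in\mathcal U}M'(A,B)E_Ah_B'=E_Ag_x,\qquad\sum_{A\in\mathcal U}h_A'(x)\geqslant\frac{K'-3}2.$$

Finally we undo the damping. Take the product with a system carrying two symmetric signs $s,s'$ of correlation $t$. In it, $\mathcal G_A$ is generated by $s$ if $A\supset B_k$, together with $s'$ if $A\in\mathcal U\setminus\{B_k\}$. Put $h_{B_k}=sh'_{B_k}$, put $h_A=s'h_A'$ for the other $A\in\mathcal U$, and put $h_A=0$ outside $\mathcal U$.

The pattern $B_k$ sees only $s$. A pattern in $\mathcal U$ incomparable with $B_k$ sees only $s'$. A pattern outside $\mathcal U$ sees neither. Since $E[s\mid s']=ts'$ and $E[s'\mid s]=ts$, equation (3.15) shows that
$$h_A+\sum_BM(A,B)E_Ah_B$$
equals $sE_Ag_x$ for $A=B_k$, equals $s'E_Ag_x$ for the other $A\in\mathcal U$, and vanishes outside $\mathcal U$. It is thus bounded by $1$.

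Apply Lemma 3 with $f=0$, and let $C$ denote constants depending only on $G$. Induction downward from the maximal patterns in (3.13) gives $|e_A|\leqslant C$. Then (3.12) gives $|\mathcal Ia|\leqslant C$. Induction upward in (3.14) gives, at every point,
$$\max_A|h_A|\leqslant C\big(1+\max_A|E_Aa|\big).$$
At the points $(x,s,s')$ the left side is at least $(K'-3)/(2r)$. So $a/C$ has the two required bounds when $K'$ is large. The last assertion holds because the signs are centred and $\emptyset\notin\mathcal U$. □

PROOF OF THEOREM 2.3: (a) Since $\varrho(M)<1$ and the $E_A$ are contractions, the Neumann series solves
$$h_A+\sum_BM(A,B)E_Ah_B=\gamma_AE_Af\qquad(A\in\mathcal P).$$
By (3.13) and downward induction, every $e_A$ vanishes. By (3.12), $\mathcal I^{-1}f=f/p_*-\sum h_A$. This is (2.10), and stability follows from it.

(b) Let $\Omega_k$ be the system of Lemma 5 with $K=4^k$, for $k\geqslant1$. Form a probability space from one point of mass $1/2$ and, for each $k$, finitely many copies of $\Omega_k$ of total mass $2^{-k-1}$. Give these copies a common mass $\mu_k\leqslant\min(4^{-k},1/|\Omega_k|)$. Let $\omega$ be a random point of this space. At the isolated point put $X=\tau$.

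Otherwise define $X$ as follows. For each nonempty $A\in\mathcal P$, encode the atom of $\mathcal G_A$ containing $\omega$ as an element $c_A$ of the cyclic group of order $|\Omega_k|$. For the full pattern, encode $\omega$ itself. Write $c_A=\sum_{j\in A}c_{A,j}$, with summands chosen uniformly subject to their sum, independently for different $A$. Let $X_j\in(0,1)$ be an injective code for the name of the copy and the list $(c_{A,j})_{A\ni j}$. Let $F$ be the law of $X$.

The vector $X$ determines $\omega$. For nonempty $B\in\mathcal P$, the subvector $X_B$ determines the copy and $c_B$. Its conditional law given $\omega$ depends only on the copy and on the $c_A$ with $A\subset B$, since any incomplete set of summands is uniform. These $c_A$ are functions of $c_B$. Hence, on functions of $\omega$, conditioning on $X_B$ acts within each copy as $E_B$.

Let $\mathcal F$ consist of the functions $f=\mathcal Ia$, where $a$ is one of the $a_x$ on one copy and is zero elsewhere. By the preceding paragraph and the last assertion of Lemma 5, $f$ is supported on that copy, $|f|\leqslant1$ and $Ff=0$. Moreover $\xi(f)=La$. This function vanishes when $\omega$ is outside the copy, and equals $E_Aa(\omega)$ when the pattern is $A$.

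To count brackets, let $0<\eta<1$. The copies of mass at most $\eta^2$ can be collected into at most $1+\eta^{-2}$ groups, each of mass at most $2\eta^2$. For each group we use the bracket bounded by plus and minus its indicator. There are at most $\eta^{-2}$ other copies, and each carries at most $|\Omega_k|\leqslant1/\mu_k<\eta^{-2}$ functions. Thus $N_{[\,]}(3\eta,\mathcal F,F)\leqslant3\eta^{-4}$.

Now choose $k$ with $2^k\leqslant n^{3/4}<2^{k+1}$. With probability at least $2^{-k-2}\min_{\mathcal P}p_A$, an observation comes from a copy of $\Omega_k$ and has $\sup_{\mathcal F}|\xi(f)|\geqslant4^k$. So the sample contains such an observation with probability tending to one. The probability that two observations come from the same copy of $\Omega_k$ is at most $n^22^{-k}4^{-k}$, which tends to zero. Hence, with probability tending to one,
$$\sup_{f\in\mathcal F}\Big|\sum_i\xi(f)(O^i)\Big|\geqslant4^k\geqslant n^{3/2}/4.\qquad\square$$

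Two more lemmas prepare the proof of Theorem 2.4. Let $E'$ denote conditional expectation given the first $m$ observations.

LEMMA 6. *For every $\beta>0$ there are a constant $C$ and events $\mathcal E_n$, determined by the first $m$ observations and of probability at least $1-\beta$ for large $n$, on which $\widehat\pi,\widehat\pi'\geqslant\varepsilon/4$ and*

$$(3.16)\qquad nE'\big[(\widetilde F_n-F)f\big]^2\leqslant C\|f\|_2^2,$$

$$(3.17)\qquad n^{1/2}E'\sup_{f\in\mathcal C}\big|(\widetilde F_n-F)(f1_b)\big|\leqslant C\Big(r_m(\mathcal C;F)+\sup_{\mathcal C}\|f\|_2\Big)$$

*for all $f\in\mathcal L^2(F)$, all classes $\mathcal C$ and all Borel sets $b$. The same holds for $\widetilde G_n$ and $G$.*

PROOF OF LEMMA 6: Given the condition in a factor of (2.7), the variables $X_j$ and $Y_j$ are independent, and $Z_j=1$ with probability at least $\varepsilon$. Let $S$ be the conditional survival function of $X_j$, and let $\widehat S$ be its Kaplan–Meier estimator from $l$ observations.

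By [11, Theorem 3.2.3], for $t<1$ the quantity $1-\widehat S(t)/S(t)$ is the integral over $[0,t]$ of $\widehat S(s-)/S(s)$ against the difference between the estimated and the true cumulative hazard. The integrand and the true cumulative hazard are at most $1/\varepsilon$. The martingale part therefore has variance at most $2\varepsilon^{-4}/(l+1)$. The rest is at most $\varepsilon^{-2}$, and it vanishes unless the risk set becomes empty, which has probability at most $(1-\varepsilon)^l$.

So each factor has mean squared error at most $C(\varepsilon)/(l+1)$; left limits follow by bounded convergence. The subsample size $l$ is binomial with success probability at least $\varepsilon$, so $E(l+1)^{-1}\leqslant1/(m\varepsilon)$.

The event $\varepsilon/4\leqslant\widehat\varepsilon\leqslant\varepsilon$ has probability tending to one. On it, the estimates of $F(U)$ and $G(U)$ have mean squared error $O(1/n)$, uniformly in $U$. By Fubini's theorem and Markov's inequality, we may choose $\mathcal E_n$ inside this event so that the norms of $\widehat\pi-\pi$ in $\mathcal L^2(F)$ and of $\widehat\pi'-\pi'$ in $\mathcal L^2(G)$ are at most $Cn^{-1/2}$ there.

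Now $E'\widetilde F_nf=F(f\pi/\widehat\pi)$, which is within $Cn^{-1/2}\|f\|_2$ of $Ff$. The weights $\Delta^i/\widehat\pi$ are at most $4/\varepsilon$. A variance bound gives (3.16), and symmetrisation and contraction give (3.17). The argument for $\widetilde G_n$ is identical. □

Put $\Gamma=\Gamma[F\otimes G]$, and let $T_nf$ be the step function $\Gamma\,(F(f1_b))_b$.

LEMMA 7. *For $f\in\mathcal L^2(F)$ we have $\|T_nf\|_\infty\leqslant N^4\|f\|_2$ and $\|T_nf\|_2\leqslant\varepsilon^{-1/2}\|f\|_2$, and $T_nf\to Tf$ in $\mathcal L^2(H)$.*

PROOF OF LEMMA 7: The first bound holds because $D\geqslant\lambda I$, $J\geqslant\lambda I$ and $\|\Theta\|\leqslant1$.

Define $\Pi_nh=\sum_c1_c\,H(h1_c)/(H(c)+\lambda)$. This operator is self-adjoint, and $0\leqslant\Pi_n\leqslant I$. For bounded $h$, the $\mathcal L^2$ distance from $\Pi_nh$ to the cell averages of $h$ is at most $(N\lambda)^{1/2}\|h\|_\infty$. By martingale convergence, $\Pi_n\to I$ strongly.

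Let $a_n=J^{-1}(F(f1_b))_b$. Then $T_nf=\Pi_nLa_n$, and every function $a'$ that is constant on the cubes satisfies

$$(3.18)\qquad \langle\Pi_nLa_n,La'\rangle+\lambda\sum_ba_n(b)a'(b)=\langle f,a'\rangle.$$

Take $a'=a_n$. The cell of complete observations in $b$ has probability $q_b\geqslant\varepsilon F(b)$, and $La_n=a_n(b)$ on it. Since $q_b^2/(q_b+\lambda)+\lambda\geqslant q_b$, the left side of (3.18) is at least $\varepsilon\|a_n\|_2^2$. Hence $\|a_n\|_2\leqslant\|f\|_2/\varepsilon$, and

$$(3.19)\qquad \|T_nf\|_2^2+\lambda\sum_ba_n(b)^2\leqslant\langle f,a_n\rangle\leqslant\|f\|_2^2/\varepsilon.$$

For a fixed dyadic step function $a'$, the second term of (3.18) is $O((N\lambda)^{1/2})$ by (3.19), and so tends to zero. Every weak limit point of $a_n$ therefore solves $\mathcal Ia=f$. Thus $a_n\to\mathcal I^{-1}f$ and $T_nf\to Tf$ weakly. By (3.19), $\limsup\|T_nf\|_2^2\leqslant\langle f,\mathcal I^{-1}f\rangle=\|Tf\|_2^2$, so the convergence is strong. □

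PROOF OF THEOREM 2.4: Let $\mathcal F$ be $F$-Donsker; this includes any single $f\in\mathcal L^2(F)$. Since $\beta$ is arbitrary, we may work on $\mathcal E_n$, and expectations are taken over that event. The letter $\kappa$ denotes absolute constants.

Put $L'h=E[h(O)\mid Y]-Hh$. For bounded $h$, expanding the products gives

$$(3.20)\qquad \Lambda h=(H_n-H)h-(\widetilde F_n-F)L^*h-(\widetilde G_n-G)L'h+\rho_n(h),$$

where
$$\rho_n(h)=(\widetilde G_n1-1)(H_n-H)h-\big((\widetilde F_n-F)\otimes(\widetilde G_n-G)\big)(h\circ\phi).$$
The measures $\widetilde F_n$ and $\widetilde G_n$ are conditionally independent. So (3.16), applied twice, gives $E|\rho_n(1_c)|\leqslant C/n$, and then $E|\Lambda1_c|\leqslant Cn^{-1/2}$. In the same way, each entry of $\Theta$ is estimated with mean error at most $Cn^{-1/2}$.

The matrices inverted in (2.8) are at least $\lambda I$. Using this, (3.17) and Proposition 1, we find that each of
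$$\big|(\Lambda1_c)_c\big|,\qquad\big\|\Gamma[\widetilde F_n\otimes\widetilde G_n]-\Gamma\big\|,\qquad\sup_{f\in\mathcal F}\big|\big((\widetilde F_n-F)(f1_b)\big)_b\big|$$
is $O_P(N^\kappa n^{-1/2})$. Consequently $\|v\|_\infty\to0$ in probability, and
$$\sup_{f\in\mathcal F}\Big(\big|\widetilde F_n(fv)-\Lambda(T_nf)\big|+|\rho_n(T_nf)|\Big)=O_P(N^\kappa/n)=o_P(n^{-1/2}).$$
By (3.20), the process $U_n^\circ(f)=n^{1/2}\big(\widetilde F_n(f(1+v))-Ff\big)$ equals, up to $o_P(1)$ uniformly on $\mathcal F$,

$$(3.21)\qquad n^{1/2}\big[(H_n-H)T_nf+(\widetilde F_n-F)(f-L^*T_nf)-(\widetilde G_n-G)L'T_nf\big].$$

We have $L^*Tf=f$, and $L'Tf=0$ by (2.3). Lemma 7 and (3.16) now show that $U_n^\circ(f)-V_n(f)\to0$ in probability for each $f$.

It remains to prove asymptotic equicontinuity of (3.21).

CLAIM 2. *Let $(S,Q)$ be $(T_n,H)$, $(L^*T_n,F)$ or $(L'T_n,G)$, and let $l=m$ or $l=n$. For large $n$ and all $\eta$ we have $r_l(S\mathcal F_\eta;Q)\leqslant C\,E\|\mathbb B\|_{\mathcal F_\eta}$, where $\mathbb B$ has covariance $F(fg)$.*

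The function $Sf$ depends only on the projection of $f$ on the step functions. Let $(e_i)$ be an orthonormal basis of that subspace of $\mathcal L^2(F)$; it has at most $N$ members. By Lemma 7, $|Se_i|\leqslant2N^4$, and the Gram matrix of the $Se_i$ in $\mathcal L^2(Q)$ has norm at most $1/\varepsilon$.

Their Gram matrix for the empirical measure $Q_l$ differs from it by at most $4N^9l^{-1/2}$ in expected Hilbert–Schmidt norm. So its largest eigenvalue $\chi$ has bounded mean, and $Q_l(Sf)^2\leqslant\chi\|f\|_2^2$ for all $f$. Replace the random signs in $r_l$ by standard normal variables, which costs an absolute factor. The Sudakov–Fernique inequality, applied conditionally on the sample, proves the claim.

By symmetrisation, (3.17) and Claim 2, the expected supremum of the absolute value of (3.21) over $\mathcal F_\eta$ is at most
$$C\big(\eta+r_m(\mathcal F_\eta;F)+E\|\mathbb B\|_{\mathcal F_\eta}\big).$$
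By Proposition 1 this tends to zero as $n\to\infty$ and then $\eta\to0$. Together with total boundedness and finite dimensional convergence, this gives $U_n^\circ\Rightarrow W$ and the uniform continuity of $W$; see [21, Section 1.5].

Finally $\xi(1)=0$, so the total mass of $(1+v)\,d\widetilde F_n$ is $1+o_P(n^{-1/2})$. Also $1+v>0$ with probability tending to one. Therefore $\|U_n-U_n^\circ\|_{\mathcal F}\to0$ in probability. □

REMARK 1. The class in Theorem 2.1(b) is Donsker by Ossiander's theorem. For that class the efficient process $U_n$ converges weakly, although its own linear term $V_n$ diverges.

## 4. THE DISTRIBUTION FUNCTION AND DESIGNS WITH MISSING COORDINATES

Our first application is to the classical problem of estimating a multivariate distribution function. It needs no smoothness, and the censoring times need be neither observed nor discrete.

COROLLARY 1. *Under (2.2), in any dimension, $t\mapsto\widehat F_n([0,t])$ is a distribution function and is efficient at each $t$. The process $n^{1/2}(\widehat F_n-F)([0,t])$ converges weakly in $B([0,1]^d)$ to a Gaussian limit.*

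PROOF: Apply Theorem 2.4 to the Donsker class of boxes $[0,t]$ with rational $t$, and extend by continuity from above. □

The remaining applications evaluate the criterion of Theorem 2.3. Say that a design $G$ on $\{0,1\}^d$ *preserves Donsker classes* if $\xi(\mathcal F)$ is Donsker for every $F$ satisfying (2.2) and every $F$-Donsker class $\mathcal F$.

COROLLARY 2. *Suppose that the members of $\mathcal P$ are pairwise incomparable. The design preserves Donsker classes if and only if*

$$(4.22)\qquad\sum_{A\in\mathcal P}\frac{p_A}{p_*+2p_A}<1.$$

PROOF: If $\mathcal P$ has at most one member, then $M=0$ and (4.22) holds. Otherwise $M(A,B)=\alpha_A:=p_A/(p_*+p_A)$ for $B\neq A$. The Perron eigenvalue $\varrho$ then solves $\sum_A\alpha_A/(\varrho+\alpha_A)=1$. The left side decreases in $\varrho$, and at $\varrho=1$ it is the sum in (4.22). □

COROLLARY 3. *Let $d=3$, and let the coordinates be lost independently, each with probability $q\in(0,1)$. The design preserves Donsker classes if and only if $q^3+4q^2<1$, that is, $q<0.4728\ldots$.*

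PROOF: For incomparable patterns, $M(A,B)=q^{3-|A|}(1-q)^{|B\setminus A|}/(1-q^{3-|A|})$. By symmetry we may lump together the singletons, and also the pairs. So $\varrho(M)$ is the spectral radius of
$$M_0=\begin{pmatrix}2q^2/(1+q)&q^2(1-q)/(1+q)\\ q&2q\end{pmatrix}.$$
The first entry is less than $1$. Hence $\varrho(M_0)<1$ if and only if
$$\det(I-M_0)=(1-q)(1-4q^2-q^3)/(1+q)$$
is positive. □

The last corollary also covers data missing at random. There the pattern $A$ occurs with a conditional probability $q_A(X_A)$ that depends on the coordinates seen. The operators $L$, $\mathcal I$ and $\xi$ are defined as before.

COROLLARY 4. *Let $\mathcal Q$ be a family of patterns containing the full one. The following are equivalent.*

(i) *No three members of $\mathcal Q$ are pairwise incomparable.*

(ii) *The map $\xi$ preserves Donsker classes for every $F$ and every missing at random mechanism that uses only patterns in $\mathcal Q$ and has probability of complete observation bounded away from zero.*

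PROOF: Here $\mathcal I=\pi+\sum_Aq_AE_A$, where $\pi$ is the conditional probability of complete observation and the sum runs over the incomplete patterns. Under (i), Dilworth's theorem divides these into two chains. The sum is then a sum of two operators of the form (3.11), and Lemma 2 gives stability. The proof of Proposition 2 applies unchanged, and gives (ii).

If (i) fails, give probability $1/4$ to each of three incomparable patterns and to the full one. The sum in (4.22) equals $1$, so Theorem 2.3(b) applies. Its example has all $X_j>0$, and is therefore a missing data model in which (ii) fails. □

REMARK 2. Give each of the $d$ singletons probability $(1-p_*)/d$, where $d\geqslant3$. Then (4.22) fails exactly when $p_*\leqslant(d-2)/(2d-2)$. So the number $1/2$ in the Neumann series condition cannot be replaced by a smaller one that works in all dimensions. In dimension two, by Theorem 2.2, assumption (2.2) alone is enough.
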